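\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\id}{\mathrm{id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{When Optimal Lipschitz Flow Policies Lose Their Modes:\\ A Golden-Ratio Threshold for Implicit Euler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow policies trained with implicit Euler steps have been observed to keep goals that their explicit counterparts abandon. We prove that such a difference exists at the global optimum of the soft actor--critic objective. We fix a state, leave actions unsquashed in dimension $d\ge2$, and optimize over all $T$-step flows with $\kappa$-Lipschitz increments, $\kappa<1$. The critic has finitely many tied, nondegenerate maxima and falls off quadratically away from them. With standard Gaussian noise, large $T$ and sufficiently low temperature, optimal explicit flows put almost all their mass on one maximum, for every $\kappa$. Optimal implicit flows do the same when $\kappa<(\sqrt5-1)/2$. Above this threshold, they give every maximum a probability bounded away from zero, uniformly down to zero temperature. They then also need half as many steps, up to an additive constant, to come within a fixed small KL divergence of the Boltzmann policy. Both effects come from one criterion involving the sampler's contraction and expansion limits. Within this model, explicit steps from suitably wider noise give exactly the same policies as implicit steps, with no equilibrium solve.
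\end{abstract}

\section{Introduction}

Flow policies are used in soft actor--critic (SAC) because they can represent several good actions at one state \citep{haarnoja2018,zhang2025}. Whether the actor objective chooses to keep those actions is a separate question. A continuous sampler that reaches two modes must also produce some of the poor actions between them. If these cost too much, the best available policy drops a mode.

DEFlow \citep{ageev2026} replaces explicit Euler steps by implicit ones. On docking tasks that demand both diversity and precision, it covers more goals than a matched explicit flow. Its authors motivate the change by the error of explicit Euler on a prescribed stiff field. An actor, however, is trained through its own discretization and has no prescribed field to follow. To understand the integrator's role, one has to know which policies it can represent and which of them the objective prefers.

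We answer this question when each step's Jacobian is bounded by $\kappa<1$, the hard form of DEFlow's Jacobian penalty. A sampler can then scale distances by no less than a factor $\mu$ and no more than a factor $\Lambda$. For critics with tied quadratic maxima and temperature $\alpha$, the outcome is decided by $\Lambda(\mu^2+\alpha)$. The term $\mu^2$ expresses an incentive for diversity that needs no entropy bonus: a sampler with limited contraction becomes more precise by dividing its noise among several modes.

Our contributions, in the setting of Sec.~\ref{sec:problem}, are as follows.
\begin{itemize}
\item \textbf{A criterion for mode collapse.} When $\mu^2+\alpha$ is small, near-optimal policies concentrate on one mode if $\Lambda(\mu^2+\alpha)$ is small and keep every mode if it is large. The modes may have any positions and different, anisotropic curvatures.
\item \textbf{A sharp threshold for implicit Euler.} With standard noise and many steps, implicit Euler keeps all modes down to zero temperature above $\kappa=(\sqrt5-1)/2$ and collapses below it. Explicit Euler collapses at low temperature for every $\kappa$. Rescaling the noise converts either policy class into the other.
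\item \textbf{Step counts for soft optimality.} We determine the number of steps needed to approach the Boltzmann policy, up to an additive constant. We also bound the regret for general smooth critics with bounded curvature and a finite fourth Boltzmann moment.
\end{itemize}

\section{Background and Related Work}

\subsection{Maximum-Entropy Reinforcement Learning}

Fix a state and write $U=\max Q-Q$ for the critic's action gap. Let $z$ have the standard Gaussian law $\gamma$ on $\R^d$. A sampler $F$ defines a policy $\pi_F$, the law of $F(z)$, with differential entropy $h(F)$. Up to a constant, the SAC actor loss is
\begin{equation}
\cL(F)=\E\,U(F(z))-\alpha h(F).
\end{equation}
For $\alpha>0$, the Boltzmann policy is $\pi^\star=e^{-U/\alpha}/Z_\alpha$, and
\begin{equation}
\cL(F)=\alpha\KL(\pi_F\|\pi^\star)-\alpha\log Z_\alpha .
\label{eq:kl}
\end{equation}
We call $\alpha\KL(\pi_F\|\pi^\star)$ the regret.

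\subsection{Multimodality of Flow Models}

Gaussian isoperimetry forces a Lipschitz generator to place mass between its modes \citep{tanielian2020,salmona2022}. \citet{verine2023} give approximation barriers in terms of both Lipschitz constants of a flow, and \citet{tam2026} bound the gradients of generators that are only locally Lipschitz. \citet{iske2026} study the expressivity of bi-Lipschitz flows through diffusion models. These works ask how well a given target can be represented. We ask which modes survive when the actor loss is minimized, including when no available policy is close to the Boltzmann target. Our collapse bound uses the same isoperimetric idea. The coverage theorem, which has to control every near-minimizer, requires a different argument.

\citet{soletskyi2024} explain mode collapse in Gaussian-mixture variational inference through the training dynamics. The collapse studied here remains under exact optimization.

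\subsection{Implicit Models and Monotone Maps}

Residual, implicit and monotone normalizing flows have been compared as classes of functions \citep{behrmann2019,lu2021,ahn2022}. Our Proposition~\ref{prop:class} is an elementary consequence of the disc inversion rule for monotone operators \citep{ryu2022}. One step of the coverage proof uses a monotone map that avoids a set of small measure (Lemma~\ref{lem:jump}). This is closely related to the solution of Laczkovich's problem by proximal maps \citep{gaspar2026}. We prove the form we need and claim no novelty for it. Theorem~\ref{thm:smooth} rests on the contraction theorem of \citet{caffarelli2000}.

\section{The Mode-Coverage Problem}
\label{sec:problem}

\paragraph{A Jacobian budget.}
Start from $a_0=\sigma z$ with $\sigma>0$ and take $T\ge1$ steps of either form,
\begin{equation}
a_k=a_{k-1}+f_k(a_{k-1})\quad\text{(explicit)},\qquad
a_k=a_{k-1}+f_k(a_k)\quad\text{(implicit)}.
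\end{equation}
Here $f_k$ is the velocity at step $k$ multiplied by the step size. We allow every choice with $\Lip(f_k)\le\kappa$, where $\kappa\in(0,1)$ is fixed. DEFlow's penalty uses the threshold $0.9$. Each step is well defined and invertible, so the policy has an exact change-of-variables density. Let $\cF$ be the resulting class of samplers $z\mapsto a_T$. Table~\ref{tab:limits} defines its limits $\mu$ and $\Lambda$. For both integrators, $\Lambda/\mu=\rho^T$ with $\rho=(1+\kappa)/(1-\kappa)$.

\begin{table}[h]
\centering
\caption{Every $F\in\cF$ satisfies $\mu|z-z'|\le|F(z)-F(z')|\le\Lambda|z-z'|$.}
\label{tab:limits}
\begin{tabular}{lcc}
\toprule
Integrator & $\mu$ & $\Lambda$\\
\midrule
Explicit Euler & $\sigma(1-\kappa)^T$ & $\sigma(1+\kappa)^T$\\
Implicit Euler & $\sigma(1+\kappa)^{-T}$ & $\sigma(1-\kappa)^{-T}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A multi-goal critic.}
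We allow maxima of any order $p\ge1$. Nondegenerate smooth maxima have $p=2$, and a distance penalty has $p=1$.

\begin{assumption}
\label{ass:critic}
The dimension is $d\ge2$. The gap $U$ is continuous and vanishes at $K\ge2$ distinct points $m_1,\dots,m_K$. With $D(a)=\min_i|a-m_i|$, there are $c_0,C_0>0$ such that
\[
c_0D^p\le U\le C_0D^p\ \text{ on }\R^d,\qquad U(m_i+x)=q_i(x)+o(|x|^p)\ \text{ as }x\to0,
\]
where each $q_i$ is continuous and positively homogeneous of degree $p$.
\end{assumption}

Let $r_0=\frac14\min_{i\ne j}|m_i-m_j|$. The weight of mode $i$ is $w_i(F)=\mathbb P(|F(z)-m_i|<r_0)$.

\paragraph{Two competing costs.}
Near a mode, limited contraction and entropy produce an action gap of order
\[
S=\mu^p+\alpha .
\]
Sharing the noise among several modes can save a fraction of $S$. It also creates bridges between them, whose mass and cost are of order $1/\Lambda$. This suggests comparing $\Lambda S$ with one.

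\section{Results}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Implicit Steps Are Rescaled Explicit Steps}

\begin{proposition}
\label{prop:class}
For fixed $\kappa\in(0,1)$ and $T$, the implicit class with noise scale $\sigma$ equals the explicit class with noise scale $\sigma(1-\kappa^2)^{-T}$.
\end{proposition}

The integrator therefore does not change the ratio $\Lambda/\mu$. It changes how that ratio is divided between contraction and expansion.

\subsection{Collapse and Coverage}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:critic}, there are $c,C>0$, depending only on $U$ and $\kappa$, with the following property. Take either integrator and any $T$, $\sigma$ and $\alpha\ge0$ with $\Lambda\ge1$ and $S\le c$. Let $F\in\cF$ satisfy $\cL(F)\le\inf_\cF\cL+cS$. Then:
\begin{enumerate}
\item[(a)] $\max_iw_i(F)\ge1-C\Lambda S$;
\item[(b)] if $\Lambda S\ge C$, then $\min_iw_i(F)\ge c$.
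\end{enumerate}
\end{theorem}

We call such an $F$ \emph{near-optimal}. The tolerance also covers near-ties: a minimizer for any critic within $cS/2$ of $Q$ in the supremum norm is near-optimal for $Q$.

Set $\kappa_1=0$. For $p>1$, let $\kappa_p$ be the unique root in $(0,1)$ of
\begin{equation}
(1-\kappa)(1+\kappa)^p=1 .
\end{equation}
For $p=2$ this reduces to $\kappa^2+\kappa=1$, so $\kappa_2=(\sqrt5-1)/2\approx0.618$.

\begin{corollary}
\label{cor:golden}
Suppose that Assumption~\ref{ass:critic} holds and $\sigma=1$.
\begin{enumerate}
\item[(a)] For implicit Euler with $\kappa_p<\kappa<1$, there are $T_0,\alpha_0,c>0$ such that every near-optimal policy has $\min_iw_i\ge c$ whenever $T\ge T_0$ and $0\le\alpha\le\alpha_0$.
\item[(b)] For implicit Euler with $\kappa<\kappa_p$, and for explicit Euler with any $\kappa\in(0,1)$, near-optimal policies satisfy $\max_iw_i\to1$ as $T\to\infty$ with $\alpha\Lambda\to0$.
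\end{enumerate}
\end{corollary}

Indeed, $\Lambda\mu^p$ equals $[(1-\kappa)(1+\kappa)^p]^{-T}$ for implicit Euler and $[(1+\kappa)(1-\kappa)^p]^T$ for explicit Euler. For example, with $p=2$, $\kappa=0.9$ and $T=4$, the product $\Lambda S$ is about $59+10^4\alpha$ in the first case and $13\alpha$ in the second.

\paragraph{Exact integration also collapses.}
The proof of Theorem~\ref{thm:main}(a) uses only the bound $\Lambda$ and one affine competitor. It therefore applies to exact flows of $\kappa T$-Lipschitz velocity fields, for which $\mu=e^{-\kappa T}$ and $\Lambda=e^{\kappa T}$. For $p>1$ these collapse as in Corollary~\ref{cor:golden}(b). The coverage of implicit Euler is thus an effect of its finite step.

\paragraph{Idea of the coverage proof.}
Suppose a mode receives almost no mass. A distant Gaussian half-space would be cheaper to serve from that mode, but the policy may already use its whole Jacobian budget in a complicated way. We first fold the Gaussian tails to one side of a compact core and carry them to the unused mode. We then run the old policy on the isolated core, after steering the noise around the small set that it handles badly. This gives a fixed map with strictly smaller limiting loss, which deeper flows can reproduce with negligible bridges.

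\subsection{Diversity Improves Precision}

For identical isotropic modes, the zero-temperature loss has a closed form. Let $e_K=\inf_{y_1,\dots,y_K}\E\min_i|z-y_i|^p$ be the $K$-point quantization error of the Gaussian.

\begin{proposition}
\label{prop:quant}
Suppose that Assumption~\ref{ass:critic} holds with $q_i(x)=|x|^p$ for all $i$. Let $\alpha=0$, $\Lambda\ge1$ and $\mu\to0$. Then $\mu^{-p}\inf_\cF\cL$ tends to $e_K$ if $\Lambda\mu^p\to\infty$, and to $e_1$ if $\Lambda\mu^p\to0$.
\end{proposition}

For four quadratic modes in the plane, $e_1=2$, while sending one quadrant to each mode gives $e_4<0.73$.

\subsection{Steps Needed for Soft Optimality}

Put $Z_i=\int e^{-q_i}$ and $Z=\sum_iZ_i$. As $\alpha\to0$, the Boltzmann weight of mode $i$ tends to $Z_i/Z$.

\begin{theorem}
\label{thm:steps}
Under Assumption~\ref{ass:critic}, fix $0<\varepsilon<\min_i\log(Z/Z_i)$. As $\alpha\to0$, the least $T$ for which some $F\in\cF$ has $\KL(\pi_F\|\pi^\star)\le\varepsilon$ is $\chi^{-1}\log(1/\alpha)+O(1)$, where
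\[
\chi=\begin{cases}
\log(1+\kappa), & \text{explicit Euler, }\sigma=1,\\
\min\{p\log(1+\kappa),\,-\log(1-\kappa)\}, & \text{implicit Euler, }\sigma=1,\\
\frac{p}{p+1}\log\rho, & \text{either integrator, best }\sigma.
\end{cases}
\]
\end{theorem}

For $\kappa\ge\kappa_p$, implicit Euler divides the leading term by exactly $p$. The last result drops the assumption of isolated modes and has explicit constants.

\begin{theorem}
\label{thm:smooth}
Let $d\ge1$ and $\alpha,\beta>0$. Let $Q$ be smooth with $\nabla^2Q\succeq-\beta I$ and a maximizer $m$. Suppose that $\pi^\star$ exists and $R^4=\E_{\pi^\star}|a-m|^4<\infty$.
\begin{enumerate}
\item[(a)] If $2\mu\le\sqrt{\alpha/\beta}\le\Lambda$, some $F\in\cF$ has regret at most $9\beta R^3\sqrt d/\Lambda$.
\item[(b)] At the endpoint $\kappa=1$, with $\sigma=1$ and $T\ge\max\{1,\frac12\log_2(\beta/\alpha)\}$, some implicit flow has an almost surely unique trajectory and samples $\pi^\star$ exactly.
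\end{enumerate}
\end{theorem}

\section{Limitations and Costs}

\paragraph{The model.}
We study a fixed critic, unsquashed actions and all fields under a global Lipschitz bound. DEFlow uses a gated network, a final $\tanh$ and a soft penalty on sampled Jacobians. Our results give a mechanism consistent with its experiments, but do not show that this mechanism caused them. Equal policy classes may also differ in how easily they are trained.

\paragraph{Constants and the critical case.}
Theorem~\ref{thm:main}(b) is proved by compactness, so its constants are not explicit and it does not certify a particular depth such as $T=4$. We do not decide the case where $\Lambda S$ stays of order one, which includes $\kappa=\kappa_p$ at zero temperature.

\paragraph{Coverage has a price.}
At zero temperature, with $\sigma=1$ and large $T$, the collapsed explicit policy has a smaller loss than the diverse implicit one, because it contracts more strongly.

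\section{Conclusion}

For Lipschitz flows and critics with isolated tied maxima, the product $\Lambda(\mu^p+\alpha)$ separates mode collapse from coverage at the optimum of the actor loss. For quadratic maxima and standard noise, implicit Euler crosses from one regime to the other at $\kappa=(\sqrt5-1)/2$. An explicit flow with wider noise has the same policy class, which makes it a natural baseline for equilibrium policies.

\appendix
\section{Derivations}
\label{app:proofs}

We write $\nabla G$ for a Jacobian, $|E|$ for Lebesgue measure, and $B_r$ for the closed ball of radius $r$ about the origin. We identify $\gamma$ with its density and write $h_0$ for its entropy. A bi-Lipschitz sampler has $h(F)=h_0+\E\log|\det\nabla F|$. Constants $c,C$ may change between lines. We use the following published results.
\begin{itemize}
\item A Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant \citep{kirszbraun1934}.
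\item Between probability densities with finite second moments there is an almost everywhere unique transport map that is the gradient of a convex function. The maps in the two directions are almost everywhere inverse \citep{brenier1991}.
\item If $V$ is smooth and $\nabla^2V\preceq L^2I$, this map from the probability density $e^{-V}$ to $\gamma$ is $L$-Lipschitz \citep{caffarelli2000,chewi2023}.
\item Two smooth positive probability densities on $\R^d$ that agree outside a compact set are related by the flow of a smooth, compactly supported, time-dependent field \citep{moser1965}.
\item For Lipschitz $f$ and independent $z,z'\sim\gamma$, we have $\E|f(z)-f(z')|\le2\,\E|\nabla f(z)|$ \citep{pisier1986}.
\end{itemize}

\subsection{The two integrators differ by a dilation}

For $0<\ell<L$, let $\cS(\ell,L)$ consist of the maps $g$ on $\R^d$ for which $g-\frac{\ell+L}2\id$ is $\frac{L-\ell}2$-Lipschitz. If $\Delta$ denotes the difference between values at two points, the condition reads
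\begin{equation}
\langle\Delta g-\ell\Delta x,\ \Delta g-L\Delta x\rangle\le0 .
\label{eq:sector}
\end{equation}
Such a map is a bijection by the contraction principle, and $\ell|\Delta x|\le|\Delta g|\le L|\Delta x|$. By Eq.~\eqref{eq:sector}, inversion maps $\cS(\ell,L)$ onto $\cS(1/L,1/\ell)$.

Let $\cG=\cS(1,\rho)$, let $\cG^N$ be the set of $N$-fold compositions, and let $\cG^\infty=\bigcup_N\cG^N$. These classes contain the identity, are unchanged by composition with translations, and are invariant under conjugation by dilations. Their members never decrease distances, so $|\det\nabla G|\ge1$ almost everywhere.

\begin{proof}[Proof of Proposition~\ref{prop:class}]
The explicit steps form $\cS(1-\kappa,1+\kappa)=(1-\kappa)\cG$. The implicit steps are the inverses of these maps, so they form $(1+\kappa)^{-1}\cG$. Moving the scalar factors through the composition gives, in both cases,
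\begin{equation}
\cF=\mu\,\cG^T .
\end{equation}
The stated noise scales give the same $\mu$.
\end{proof}

\begin{lemma}
\label{lem:factor}
We have $\cS(1,\rho^N)\subset\cG^N$. Hence $\cS(\mu,\Lambda)\subset\cF$, and $\id+\nabla u\in\cG^N$ whenever $u$ is convex and $1+\Lip(\nabla u)\le\rho^N$.
\end{lemma}

\begin{proof}
Write $g\in\cS(1,\rho^N)$ as $\id+(\rho^N-1)v$. Then Eq.~\eqref{eq:sector} says $\langle\Delta v,\Delta x-\Delta v\rangle\ge0$. For $k\ge1$ the map $G_k=\id+(\rho^k-1)v$ lies in $\cS(1,\rho^k)$ and is a bijection. With $G_0=\id$,
\[
\Delta G_k-\Delta G_{k-1}=\rho^{k-1}(\rho-1)\Delta v,\qquad
\Delta G_k-\rho\Delta G_{k-1}=-(\rho-1)(\Delta x-\Delta v).
\]
Their inner product is nonpositive, so $G_k\circ G_{k-1}^{-1}\in\cG$. For the last claim, the Jacobian of $\id+\nabla u$ is symmetric with spectrum in $[1,\rho^N]$.
\end{proof}

\subsection{Expensive bridges force collapse}

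Gibbs' inequality, with reference density proportional to $\exp(-c_0D^p/2s^p)$, gives for every $s>0$
\begin{equation}
h(F)\le d\log s+\frac{c_0}{2s^p}\,\E D(F)^p+C .
\label{eq:gibbs}
\end{equation}

\begin{lemma}
\label{lem:conc}
If $S\le1\le\Lambda$ and $\cL(F)\le\inf_\cF\cL+S$, then $\E D(F)^p\le CS$.
\end{lemma}

\begin{proof}
Take $s=S^{1/p}\in[\mu,\Lambda]$. The sampler $m_1+sz$ belongs to $\cF$ and has loss at most $CS-\alpha d\log s$. Since $\alpha\le S$, Eq.~\eqref{eq:gibbs} gives $\cL(F)\ge\frac{c_0}2\E D(F)^p-CS-\alpha d\log s$. Compare the two bounds.
\end{proof}

\begin{lemma}
\label{lem:bridge}
Every $\Lambda$-Lipschitz sampler satisfies $1-\max_iw_i\le C(1+\Lambda)\,\E D(F)^p$.
\end{lemma}

\begin{proof}
Let $\zeta=\mathbb P(D(F)\ge r_0)\le r_0^{-p}\E D(F)^p$. We may assume $\zeta\le1/2$, so the heaviest mode $i$ has $w_i\ge1/(2K)$. Let $\phi$ be $1/r_0$-Lipschitz, equal to one within distance $r_0$ of $m_i$ and zero beyond distance $2r_0$. The gradient of $\phi\circ F$ vanishes on $\{D(F)<r_0\}$. Pisier's inequality gives $2w_i(1-\zeta-w_i)\le2\Lambda\zeta/r_0$, and the claim follows.
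\end{proof}

These two lemmas prove Theorem~\ref{thm:main}(a).

\subsection{Pieces can be moved without being stretched}

Put $b=(1+\rho)/2=1/(1-\kappa)$. By Kirszbraun's theorem, a map $g$ defined on a subset of $\R^d$ extends to a member of $\cG$ whenever $g-b\,\id$ is $(b-1)$-Lipschitz on that subset.

Call $\Phi$ \emph{$N$-tame} if $\Phi=\varphi_N\circ\dots\circ\varphi_1$ with $\Lip(\varphi_k-\id)\le\kappa/2$. The finite-time flow of a uniformly Lipschitz field is $N$-tame for some $N$, by subdividing time.

\begin{lemma}
\label{lem:islands}
If $\Phi$ is $N$-tame, then $b^N\Phi\in\cG^N$. Suppose also that finitely many points $x_i$ are at distance at least $8r$ from one another and from a set $Y$. Then some $\Psi\in\cG^N$ satisfies
\[
\Psi=b^N\Phi\ \text{ on }Y,\qquad \Psi(x_i+x)=b^N\Phi(x_i)+x\ \text{ for }|x|\le r .
\]
\end{lemma}

\begin{proof}
Let $\hat g_k(x)=b^k\varphi_k(b^{1-k}x)$. The map $\hat g_k-b\,\id$ has Lipschitz constant at most $b\kappa/2=(b-1)/2$. Thus $\hat g_k\in\cG$, and the composition is $b^N\Phi$. Under these maps, the images of the $x_i$ and of $Y$ stay $8r$-separated.

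Define $g_k=\hat g_k$ on the current image of $Y$. Around the current image $x'$ of each $x_i$, define $g_k(x'+x)=\hat g_k(x')+x$ for $|x|\le r$. On each of these pieces, $g_k-b\,\id$ is $(b-1)$-Lipschitz. Take two points in different pieces, and replace each point of a ball by its center. If the resulting points are at distance $\delta\ge8r$, the original values of $g_k-b\,\id$ differ by at most
\[
(b-1)(\delta/2+2r)\le(b-1)(\delta-2r).
\]
The original points are at least $\delta-2r$ apart. Extend each $g_k$ and compose.
\end{proof}

For distinct centers $y=(y_1,\dots,y_k)$ with $k\le K$, define the model cost $M_y(x)=q_i(x-y_i)$, where $y_i$ is the nearest center to $x$ and ties go to the least index. Note that $M_y(x)\le C_0|x-y_j|^p$ for every $j$.

\begin{lemma}
\label{lem:realize}
Fix $G\in\cG^\infty$ and $K$ distinct centers $y$. Consider classes $\cF_n$ and scales $s_n\ge\mu_n$ with $s_n\to0$ and $\Lambda_ns_n^p\to\infty$. For large $n$ there are $F_n\in\cF_n$ with
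\[
\limsup_n s_n^{-p}\,\E U(F_n)\le\E M_y(G),\qquad |\det\nabla F_n|\ge s_n^d|\det\nabla G|\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
We omit the index $n$. Constants may depend on $G$ and $y$.

\emph{Placing the pieces.} Since $d\ge2$, the points $y_i$ can be moved to the points $m_i$ without collisions. A smooth compactly supported flow realizes this motion. Follow it by $\id-s\xi$, where $\xi$ is a fixed Lipschitz map with $\xi(m_i)=y_i$. For small $s$, the result is $N$-tame with $N$ fixed and sends $y_i$ to $m_i-sy_i$. Apply Lemma~\ref{lem:islands} with $Y=\varnothing$, and conjugate by the dilation $t=1/(b^Ns)$. For a fixed $r>0$ this gives $\Psi\in\cG^N$ with
\[
\Psi(ty_i+x)=m_i/s+x-y_i\qquad(|x|\le rt).
\]

\emph{Cutting the pieces.} The convex function $u(x)=\max_i(y_i\cdot x-|y_i|^2/2)$ has gradient $y_i$ on the $i$th Voronoi cell. Its mollification $u_\eta$ at radius $\eta\le1$ has $|\nabla u_\eta|\le C$ and $\Lip(\nabla u_\eta)\le C/\eta$. Set
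\[
F=s\,\Psi\circ(\id+t\nabla u_\eta)\circ G .
\]
The determinant bound holds because the two added maps lie in $\cG^\infty$. Apply Lemma~\ref{lem:factor} to $\id+t\nabla u_\eta$ and to the dilation by $s/\mu$. It shows that $F\in\mu\cG^{N'}$ for some $N'$ with
\[
\rho^{N'}\le C(s/\mu)(1+t/\eta)\le C_1/(\mu\eta).
\]
Choose $\eta=C_1/\Lambda$, which tends to zero. Then $\rho^{N'}\le\rho^T$, so $F\in\cF$.

\emph{The cost.} Suppose that $|G(z)|\le rt$ and that $G(z)$ lies in cell $i$, more than $\eta$ from its boundary. Then $F(z)=m_i+s(G(z)-y_i)$. By dominated convergence, these points contribute $\E M_y(G)+o(1)$ to $s^{-p}\E U(F)$.

Everywhere, $|F|\le C(1+s|G|)$. The event $|G|>rt$ therefore contributes at most $C\,\E[|G|^p;|G|>rt]=o(1)$. Finally, $G$ is bi-Lipschitz, so $G(z)$ has density at most $Ce^{-c|x|^2}$. The remaining points have probability at most $C\eta$ and contribute at most $C\eta/s^p=O(1/(\Lambda s^p))=o(1)$.
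\end{proof}

\subsection{Enough contraction and expansion recover the Boltzmann policy}

By Assumption~\ref{ass:critic} and dominated convergence, as $\alpha\to0$,
\begin{equation}
Z_\alpha=\alpha^{d/p}(Z+o(1)),\qquad \pi^\star(|a-m_i|<r_0)\to Z_i/Z .
\label{eq:laplace}
\end{equation}

\begin{lemma}
\label{lem:hot}
If $\alpha\to0$, $\mu^p/\alpha\to0$ and $\Lambda\alpha\to\infty$, then $\inf_{F\in\cF}\KL(\pi_F\|\pi^\star)\to0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Cutting off, mollifying and renormalizing the functions $e^{-q_i}/Z$ gives smooth compactly supported $\varrho_i\ge0$, of total mass one, with
\[
\sum_i\int\varrho_i(q_i+\log\varrho_i)<-\log Z+\varepsilon .
\]
Choose centers so far apart that each $\varrho_i(\cdot-y_i)$ is supported in its own Voronoi cell, and let $\varrho_0$ be their sum. Put $\varrho=(1-\int\zeta\,d\gamma)\varrho_0+\zeta\gamma$, where $0<\zeta\le1$ is smooth and equals one outside a compact set. Letting $\zeta\to0$ pointwise and using dominated convergence, we can arrange that $\int\varrho(M_y+\log\varrho)<-\log Z+\varepsilon$.

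Moser's theorem gives an $N$-tame $\Phi$ that carries $\gamma$ to $\varrho$. Apply Lemma~\ref{lem:realize} to $b^N\Phi$, with centers $b^Ny$ and scale $s=b^{-N}\alpha^{1/p}$. We obtain $F\in\cF$ with
\[
\E U(F)/\alpha\le\int\varrho M_y+o(1),\qquad h(F)\ge\frac dp\log\alpha-\int\varrho\log\varrho .
\]
Equations~\eqref{eq:kl} and~\eqref{eq:laplace} give $\KL(\pi_F\|\pi^\star)\le\varepsilon+o(1)$.
\end{proof}

\subsection{A small set can be avoided}

\begin{lemma}
\label{lem:jump}
Let $E$ be compact with $|E|<|B_\theta|/2$. For every $\varepsilon>0$, some $\Theta\in\cG^\infty$ satisfies $\sup_z|\Theta(z)-z|\le\theta$ and $|\Theta^{-1}(E)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Choose a bounded open $O\supset E$ with $|O|\le|B_\theta|/2$. Let $\phi:\R^d\to[0,1]$ be continuous, equal to one on $E$ and zero off $O$. Let $B$ be a closed ball containing the $\theta$-neighborhood of $O$, and put $\delta=\varepsilon/(2|B|)$.

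The convex $\theta$-Lipschitz functions on $B$ that vanish at its center form a compact convex set $\mathcal K\subset C(B)$. For $v\in\mathcal K$, let $g_v$ be the probability density on $B$ proportional to $\phi(z+\nabla v(z))+\delta$. It is positive, so Brenier's theorem gives a unique $\Gamma(v)\in\mathcal K$ whose gradient carries $g_v$ to the uniform law on $B_\theta$.

Uniform convergence of convex functions implies almost everywhere convergence of their gradients. Hence, if $v_n\to v$, then $g_{v_n}\to g_v$ in $L^1$, and the gradient of any limit point of $\Gamma(v_n)$ carries $g_v$ to the uniform law. By uniqueness, $\Gamma$ is continuous. Schauder's theorem gives a fixed point $u$.

Let $W$ be the set of differentiability points $z\in B$ with $z+\nabla u(z)\in O$. By monotonicity, the map $z+\nabla u(z)\mapsto\nabla u(z)$ is $1$-Lipschitz. Thus $\nabla u(W)$ has outer measure at most $|O|$, and $\int_Wg_u\le1/2$. Comparing the masses of $W$ and $B\setminus W$ gives
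\[
\int_B\phi(z+\nabla u(z))\,dz\le\delta|B|=\varepsilon/2 .
\]
Extend $u$ to a convex $\theta$-Lipschitz function on $\R^d$, mollify it, and put $\Theta=\id+\nabla u_\eta$. This map lies in $\cG^\infty$ by Lemma~\ref{lem:factor}. By dominated convergence, $|\Theta^{-1}(E)|\le\int_B\phi\circ\Theta\le\varepsilon$ for small $\eta$.
\end{proof}

\subsection{An unused mode can serve all the tails}

For $r\ge2$, put $R=2\sqrt d\,r$ and define the core and the tail mass by
\[
A=\{z:z_1\le r,\ \|z\|_1\le R\},\qquad \omega=\gamma(z_1>r).
\]
Then $A\subset B_R$, $A^c\subset\{|z|>r\}$ and $\{\|z\|_1>R\}\subset\{|z|>2r\}$. Gaussian tail estimates give, with $C$ independent of $r$,
\begin{equation}
\gamma(A^c)+\frac{e^{-r^2/2}}r+\E\bigl[|z-re_1|^p;\,z_1>r\bigr]+\E\bigl[|z|^p;\,|z|>2r\bigr]\le C\omega .
\label{eq:tails}
\end{equation}
In this subsection $e_1$ is the first coordinate vector.

\begin{lemma}
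\label{lem:extract}
Let $G_0\in\cG^\infty$ and let $y'=(y_1,\dots,y_{K-1})$ be distinct centers. There are $G\in\cG^\infty$ and a further center $y_K$ such that, with $y=(y',y_K)$,
\[
G=G_0\ \text{ and }\ M_y(G)=M_{y'}(G_0)\ \text{ on }A,\qquad \int_{A^c}M_y(G)\,d\gamma\le C\omega .
\]
The constant $C$ does not depend on $r$, $G_0$ or $y'$.
\end{lemma}

\begin{proof}
\emph{Opening a cone.} Let $P=\id+\nabla u$, defined almost everywhere, where
\[
u(z)=8R\,(z_1-r)_++100\,(\|z\|_1^2-R^2)_+
\]
is convex. Almost everywhere, $P(z)=z$ on $A$ and $P(z)=z+8Re_1$ on $A'=\{z_1>r,\ \|z\|_1\le R\}$. For $\|z\|_1>R$ we have $P(z)=200\|z\|_1(\operatorname{sign}z+\xi)$ with $|\xi|\le9/200$. Since $d\ge2$, these last points lie in
\[
Y=\{x:|x|\ge16R,\ x_1\ge-0.8|x|\}.
\]

\emph{Folding the tails to one side.} Let $\Phi$ be the time-$2$ flow of the Lipschitz field $|x|e_1-x_1x/|x|$, taken to be zero at the origin. It preserves norms and fixes the first axis. Along it, the ratio $x_1/|x|$ has derivative $1-(x_1/|x|)^2$. As $\tanh(2-\operatorname{artanh}0.8)>1/2$, the set $\Phi(Y)$ lies in $\{x_1\ge8R\}$. The map $\Phi$ is $N$-tame, with $N$ depending only on $d$ and $\kappa$.

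Apply Lemma~\ref{lem:islands} to the points $0$ and $8Re_1$, the radius $R$ and the set $Y$. Put $W=\Psi\circ P$ and $x_*=(8b^NR+r)e_1$. Almost everywhere:
\begin{itemize}
\item $W(z)=z$ on $A$, and $W(z)\cdot e_1\ge8R$ off $A$;
\item $W(z)-x_*=z-re_1$ on $A'$;
\item $|W(z)-x_*|\le C|z|$ when $\|z\|_1>R$.
\end{itemize}
By Eq.~\eqref{eq:tails},
\begin{equation}
\int_{A^c}|W-x_*|^p\,d\gamma\le C\omega .
\label{eq:folded}
\end{equation}

\emph{Running $G_0$ on the isolated core.} For large $t$, let $P_t(x)=x+t\psi(x_1)e_1$, where $\psi$ rises linearly from zero to one on $[R,2R]$ and is constant on either side. Then $P_t\in\cG^\infty$ by Lemma~\ref{lem:factor}. Write $G_0=g_{N_0}\circ\dots\circ g_1$ with $g_k\in\cG$. Define $\tilde g_k=g_k$ on the bounded set $g_{k-1}\circ\dots\circ g_1(A)$, and
\[
\tilde g_k(b^{k-1}te_1+x)=b^kte_1+x\qquad(|x|\le t/4).
\]
On each piece, $\tilde g_k-b\,\id$ is $(b-1)$-Lipschitz. As $t\to\infty$, its norm is $O(1)$ on the first and at most $(b-1)t/4$ on the second, while the pieces are at least $3t/4-O(1)$ apart. So $\tilde g_k$ extends to a member of $\cG$ for large $t$. Let $\tilde G$ be the composition, and set
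\[
G=\tilde G\circ P_t\circ W,\qquad y_K=b^{N_0}te_1+x_* .
\]
On $A$ we have $G=G_0$, and for large $t$ the new center is not the nearest one to any point of $G_0(A)$. Off $A$, we have $G-y_K=W-x_*$ wherever $|W|\le t/4$. Where $|W|>t/4$, we have $|G-y_K|\le C'|W|$ with $C'$ independent of $t$. The contribution of this last set vanishes as $t\to\infty$. Equation~\eqref{eq:folded} thus gives $\int_{A^c}|G-y_K|^p\,d\gamma\le C\omega$ for large $t$.

\emph{Removing the discontinuity.} Replace $u$ by its Moreau envelope $u_\eta(z)=\min_x\{u(x)+|x-z|^2/2\eta\}$. Its gradient is Lipschitz, so now $G\in\cG^\infty$. The gradient vanishes on $A$, where $u$ attains its minimum. Almost everywhere, $\nabla u_\eta\to\nabla u$ and $|\nabla u_\eta|\le|\nabla u|$. By dominated convergence, the integral bound holds for small $\eta$ with $C+1$ in place of $C$. Finally, $M_y(x)\le C_0|x-y_K|^p$.
\end{proof}

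\subsection{Near-optimal policies use every mode}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that no constants work. Then there are parameters and samplers $F_n\in\cF_n$ with
\[
S_n\to0,\qquad \Lambda_nS_n\to\infty,\qquad \cL(F_n)\le\inf_{\cF_n}\cL+o(S_n),\qquad \min_iw_i(F_n)\to0 .
\]
After relabeling and passing to a subsequence, $w_K(F_n)\to0$ and $\tau_n=\alpha_n/\mu_n^p\to\tau\in[0,\infty]$.

If $\tau=\infty$, Lemma~\ref{lem:hot} and Eq.~\eqref{eq:kl} give $\KL(\pi_{F_n}\|\pi^\star)\to0$. Pinsker's inequality and Eq.~\eqref{eq:laplace} then give $w_K\to Z_K/Z>0$, a contradiction. So assume $\tau<\infty$. Constants below may depend on $\sup_n\tau_n$, but not on $n$ or $r$.

\emph{Step 1: the limiting loss.} Define the following functions of $z$:
\[
G_n=\frac{F_n}{\mu_n},\quad D_n=\frac{D(F_n)}{\mu_n},\quad U_n=\frac{U(F_n)}{\mu_n^p},\quad j_n=\log|\det\nabla G_n|,\quad \ell_n=U_n-\tau_nj_n .
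\]
We have $G_n\in\cG^\infty$ and $j_n\ge0$. Lemma~\ref{lem:conc} bounds $\E D_n^p$ and $\E U_n$. Put $X_n=e^{j_n}(1+D_n)^{-d-1}$. The change of variables $x=G_n(z)$ gives
\begin{equation}
\int X_n\,dz\le C,\qquad j_n=\log X_n+(d+1)\log(1+D_n).
\label{eq:jac}
\end{equation}
In particular, $j_n$ is bounded in $L^2(\gamma)$. Pass to a subsequence along which $\E\ell_n$ converges to some $J$.

For a sampler $\mu_nG$, the quantity $\cL/\mu_n^p$ equals $\E[U(\mu_nG)/\mu_n^p-\tau_n\log|\det\nabla G|]$ plus a constant independent of $G$. Near-optimality and Lemma~\ref{lem:realize} with $s_n=\mu_n$ therefore give
\begin{equation}
J\le\E\bigl[M_y(G)-\tau\log|\det\nabla G|\bigr]
\label{eq:minimal}
\end{equation}
for every $G\in\cG^\infty$ and every choice of $K$ distinct centers. We will contradict this.

Let $z_{i,n}=F_n^{-1}(m_i)$. Since $G_n$ does not decrease distances,
\begin{equation}
D_n(z)\ge\min_i|z-z_{i,n}| .
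\label{eq:latent}
\end{equation}
Along a further subsequence, each $z_{i,n}$ converges or tends to infinity. Fix $r\ge2$ larger than twice the norm of every finite limit. Then $\liminf_nD_n(z)\ge r/2$ whenever $|z|>r$. Let $A$, $R$ and $\omega$ be as in the previous subsection.

\emph{Step 2: the core needs only $K-1$ modes.} Take the centers $y^n=(m_i/\mu_n)_{i<K}$ and the compact set
\[
E_n=\Bigl\{z\in B_{R+1}:\min_{i<K}|F_n(z)-m_i|\ge\sqrt{\mu_n}\Bigr\}.
\]
For large $n$, $\gamma(E_n)\le w_K(F_n)+\mathbb P(D_n\ge\mu_n^{-1/2})\to0$, so $|E_n|\to0$. For each $n$, the function $M_{y^n}(G_n)$ is bounded on $E_n$. Lemma~\ref{lem:jump} therefore gives $\theta_n\to0$ and $\Theta_n\in\cG^\infty$, moving points by at most $\theta_n$, such that
\begin{equation}
\int_{\Theta_n^{-1}(E_n)}M_{y^n}(G_n\circ\Theta_n)\,d\gamma\to0 .
\label{eq:avoid}
\end{equation}

Let $A_n$ be the closed $\theta_n$-neighborhood of $A$. Write the image of $\gamma|_A$ under $\Theta_n$ as $\xi_n\gamma$. Since $A$ is bounded and $|\det\nabla\Theta_n|\ge1$,
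\[
0\le\xi_n\le(1+o(1))\mathbf 1_{A_n},\qquad \int\xi_n\,d\gamma=\gamma(A)=\gamma(A_n)-o(1).
\]
Hence $\xi_n-\mathbf 1_{A_n}\to0$ in $L^2(\gamma)$. Assumption~\ref{ass:critic} gives $M_{y^n}(G_n)=(1+o(1))U_n$ uniformly on $B_{R+1}\setminus E_n$. With $\hat G_n=G_n\circ\Theta_n$ and Eq.~\eqref{eq:avoid}, this yields
\[
\int_AM_{y^n}(\hat G_n)\,d\gamma\le\int_{A_n}U_n\,d\gamma+o(1).
\]
The $L^2$ bound on $j_n$ yields
\[
\int_A\log|\det\nabla\hat G_n|\,d\gamma\ge\int\xi_nj_n\,d\gamma=\int_{A_n}j_n\,d\gamma+o(1).
\]
Since $\tau_n\to\tau$, these combine to give
\begin{equation}
\int_A\bigl[M_{y^n}(\hat G_n)-\tau\log|\det\nabla\hat G_n|\bigr]d\gamma\le\int_{A_n}\ell_n\,d\gamma+o(1).
\label{eq:core}
\end{equation}

\emph{Step 3: the old policy pays heavily outside the core.} Use $\log X_n\le\log r+X_n/r$ in Eq.~\eqref{eq:jac}, together with $U_n\ge c_0D_n^p$. We obtain
\[
\ell_n\ge\frac{c_0}2D_n^p-C\log r-\frac{CX_n}r .
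\]
On $A^c$ the Gaussian density is at most $e^{-r^2/2}$. Equations~\eqref{eq:tails} and~\eqref{eq:jac} thus give $\int_{A^c}(X_n/r)\,d\gamma\le C\omega$. Every $z\notin A$ eventually lies outside $A_n$, and $\omega\le\gamma(A^c)\le C\omega$. Fatou's lemma, applied to $D_n^p\mathbf 1_{A_n^c}$, gives
\begin{equation}
\liminf_n\int_{A_n^c}\ell_n\,d\gamma\ge\omega\,(cr^p-C\log r).
\label{eq:outside}
\end{equation}

\emph{Step 4: a better competitor.} By Eqs.~\eqref{eq:core} and~\eqref{eq:outside}, we can fix one $n$ for which the left side of Eq.~\eqref{eq:core} is at most $J-\omega(cr^p-C\log r)+\omega$. Apply Lemma~\ref{lem:extract} with $G_0=\hat G_n$ and $y'=y^n$. Since $\log|\det\nabla G|\ge0$ on $A^c$, the resulting map satisfies
\[
\E\bigl[M_y(G)-\tau\log|\det\nabla G|\bigr]\le J-\omega\,(cr^p-C\log r-C).
\]
The constants do not depend on $r$. For large $r$ the right side is less than $J$, contradicting Eq.~\eqref{eq:minimal}.
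\end{proof}

\subsection{Zero-temperature loss and step counts}

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
If $\Lambda\mu^p\to\infty$, Lemma~\ref{lem:realize} with $G=\id$ and $s=\mu$ gives the upper bound $e_K$. In either regime, the samplers $m_1+\mu(z-y_1)$ give the upper bound $e_1$.

For the lower bounds, take $F_n$ with loss within $o(\mu_n^p)$ of the infimum, and use the notation of Step~1. Considering the cases $D(F_n)\le\sqrt{\mu_n}$ and $D(F_n)>\sqrt{\mu_n}$ gives
\[
U_n\ge\min\bigl\{(1-o(1))D_n^p,\ c_0\mu_n^{-p/2}\bigr\}.
\]
Every subsequence has a further one along which each $z_{i,n}$ converges or tends to infinity. Equation~\eqref{eq:latent} and Fatou's lemma then give $\liminf\E U_n\ge e_K$.

If $\Lambda\mu^p\to0$, Theorem~\ref{thm:main}(a) lets us also assume that $\sum_n(1-w_i(F_n))<\infty$ for one $i$. Almost surely, $m_i$ is then eventually the nearest mode, so $D_n\ge|z-z_{i,n}|$. Fatou's lemma gives the lower bound $e_1$.
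\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
By Lemma~\ref{lem:hot}, there is $\delta>0$ such that accuracy $\varepsilon$ is attainable whenever $\alpha\le\delta$, $\mu^p\le\delta\alpha$ and $\Lambda\alpha\ge1/\delta$.

Conversely, suppose that $\KL(\pi_F\|\pi^\star)\le\varepsilon$ and that $\alpha$ is small. Equations~\eqref{eq:kl}, \eqref{eq:laplace} and~\eqref{eq:gibbs} with $s=\alpha^{1/p}$ give $\E D(F)^p\le C\alpha$ and $h(F)\le\frac dp\log\alpha+C$. Since $h(F)\ge h_0+d\log\mu$, we get $\mu^p\le C\alpha$. Lemma~\ref{lem:bridge} gives a mode with $w_i\ge1-C(1+\Lambda)\alpha$. If $\Lambda\alpha\to0$ along a sequence with $\alpha\to0$, data processing and Eq.~\eqref{eq:laplace} would give $\liminf\KL\ge\min_i\log(Z/Z_i)>\varepsilon$. Hence $\Lambda\alpha\ge c$.

Up to constant factors, the necessary and sufficient conditions are therefore $\mu\le\alpha^{1/p}$ and $\Lambda\ge1/\alpha$. Table~\ref{tab:limits} gives the first two values of $\chi$, using $-p\log(1-\kappa)\ge\log(1+\kappa)$ for the first. When $\sigma$ is free, only the condition $\rho^T=\Lambda/\mu\ge\alpha^{-1-1/p}$ remains, again up to a constant factor.
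\end{proof}

\subsection{General smooth critics}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Translate so that $m=0$, and put $s=\sqrt{\alpha/\beta}$. Let $H$ be the Brenier map from $\pi^\star$ to $\gamma$, and let $F^\star$ be the Brenier map in the other direction. By Caffarelli's theorem, $0\preceq\nabla H\preceq s^{-1}I$. The area formula gives $\pi^\star=\gamma(H)\det\nabla H$ almost everywhere. Also $d\le\E_{\pi^\star}|H(a)-H(0)|^2\le R^2/s^2$, so $s\le R$.

(b) Take $f_k(a)=-a$ for $k<T$ and $f_T=\id-2^{1-T}H$. All are $1$-Lipschitz, since $s^{-1}\le2^T$. The implicit equations reduce to $H(a_T)=z$. For almost every $z$, their only solution is $F^\star(z)$.

(a) Put $\nu=1/\Lambda\le1/s$ and $F=(H+\nu\,\id)^{-1}$. Its Jacobian is symmetric with spectrum in $[\mu,\Lambda]$, so $F\in\cF$ by Lemma~\ref{lem:factor}. Since $H(F^\star)-H(F)=\nu F$, monotonicity of $H$ gives $\langle F,F^\star-F\rangle\ge0$. Thus $|F|\le|F^\star|$ and $\E|F|^4\le R^4$.

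Let $t=\nu\operatorname{tr}\nabla F\ge0$. Gaussian integration by parts, the bound $\operatorname{div}(|F|^2F)\ge|F|^2\operatorname{tr}\nabla F$, and H\"older's inequality give
\[
\E t\le\nu\sqrt d\,R,\qquad \E[t|F|^2]\le\nu\,\E[|z||F|^3]\le\tfrac32\nu\sqrt d\,R^3 .
\]
At the action $F(z)$,
\[
\log\frac{\pi_F}{\pi^\star}=\tfrac12|z-\nu F|^2-\tfrac12|z|^2-\log\det(I-\nu\nabla F).
\]
On $\{t\le1/2\}$ this is at most $\nu|z||F|+\nu^2|F|^2/2+2t$. The expectation of that bound is at most $\frac72\nu\sqrt d\,R^3/s^2$.

On $\{t>1/2\}$ we use three other bounds: $\pi_F\le\gamma(0)(2/s)^d$, $U(a)/\alpha\le|a|^2/2s^2$, and $\log Z_\alpha\le h_0+\frac d2\log(R^2/d)$. The last holds because $\log Z_\alpha$ is at most the entropy of $\pi^\star$. Since $h_0+\log\gamma(0)=d/2$, they give
\[
\log\frac{\pi_F}{\pi^\star}\le\frac{|F|^2}{2s^2}+\frac d2\log\frac{4eR^2}{ds^2}\le\frac{|F|^2/2+2R^2}{s^2}.
\]
As $\mathbf 1_{\{t>1/2\}}\le2t$, this event contributes at most $\frac{11}2\nu\sqrt d\,R^3/s^2$. Add the two contributions and multiply by $\alpha=\beta s^2$.
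\end{proof}

\end{document}
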